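# Nearly Quadratic NISQ Speedups for Total Functions at Small Constant Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Cotler, Huang and Li proved that a classical computer assisted by a noisy quantum device cannot obtain Grover's speedup for unstructured search. We show that this lower bound does not extend to all problems without a promise. We work in their model, where classical queries are exact and every qubit is depolarized at rate $\lambda$ after every layer.

For every $\varepsilon>0$, we construct an explicit total Boolean function on $N$ bits that requires $N^{1-\varepsilon}$ randomized queries. A $\mathsf{NISQ}$ algorithm computes it with one-sided error using $N^{1/2+\varepsilon}$ queries, provided $\lambda$ is below a constant depending on $\varepsilon$. Its circuits use $\log_2N+1$ qubits, constantly many oracle calls, and otherwise only single-qubit gates.

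A quadratic gap is optimal for one-sided error at any constant $\lambda>0$, up to a factor logarithmic in the numbers of qubits and queries. For two-sided error we obtain a cubic limit, up to similar factors. Finally, for oracles with logarithmically many output bits, we give total functions with a polynomial $\mathsf{NISQ}$ speedup at every noise rate $\lambda<1$.

## 1 Introduction

Quantum query speedups come in two kinds. Exponential speedups, such as Simon's, rely on a promise that the input is highly structured. Polynomial speedups, such as Grover's [2], can hold for *total* functions, where the algorithm must be correct on every input.

Chen, Cotler, Huang and Li [1] introduced the class $\mathsf{NISQ}$ to study which speedups survive on noisy hardware. They found a super-polynomial speedup for an encoded version of Simon's problem and a large speedup for the Bernstein–Vazirani problem. Both are promise problems. For unstructured search over $N$ items, they proved that $\widetilde\Omega(\lambda N)$ queries are necessary on a device with $\mathrm{poly}(N)$ qubits. Later work on limited coherence extended this negative result to two-level AND–OR trees [4], and to general lower bounds in terms of fractional block sensitivity [7].

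**How far does the search lower bound extend?** There are two reasons to expect it to cover all total functions. First, the familiar speedups for total functions accumulate amplitude over polynomially many coherent queries, while a noisy circuit of polynomial width forgets its state after logarithmically many layers. Second, a noisy query almost never reaches its intended address. A promise can guarantee that nearby addresses hold the same data. Without a promise, they may hold anything.

We show that this expectation is false. At small constant noise, a total function can have almost the same parameters as noiseless search: about $N$ classical queries against about $\sqrt N$ quantum ones. Among algorithms that, like Grover's, never report a solution when there is none, a quadratic gap is also the limit.

## 2 Main Results

Section 2.1 fixes the model. Section 2.2 gives the nearly quadratic speedup and the matching lower bound. Section 2.3 treats the two extremes of noise close to $1$ and no noise. All proofs are in the appendices.

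### 2.1 Total functions in NISQ

An input is an oracle $O:\{0,1\}^n\to\{0,1\}^m$, and we put $N=2^n$. A *total function* $F$ assigns a bit to every such oracle. It is *Boolean* if $m=1$. We write $D(F)$ and $R(F)$ for its deterministic and bounded-error randomized query complexities.

A $\mathsf{NISQ}_\lambda$ algorithm may query $O$ classically, without noise. It may also run circuits that call $O$, in which every qubit is depolarized at rate $\lambda$ after every layer. Both kinds of query are counted. The algorithm has *one-sided error* if it never accepts when $F=0$, and accepts with probability at least $2/3$ when $F=1$.

The symbols $\widetilde O$ and $\widetilde\Omega$ hide factors polylogarithmic in $N$. In the constructions, hidden constants may depend on the fixed parameters $d$, $q$ and $\lambda$.

### 2.2 A nearly quadratic speedup and its optimality

**Theorem 1 (Nearly quadratic speedup).** *For every integer $d\ge2$ there is an explicit family of total Boolean functions $F$ on $N$ bits with*
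$$R(F)=\widetilde\Omega\big(N^{1-1/(2d)}\big)$$
*such that, for every $\lambda\le1/2$, a $\mathsf{NISQ}_\lambda$ algorithm computes $F$ with one-sided error using*
$$\widetilde O\big(N^{1/2+6d\lambda}\big)$$
*queries. Each circuit acts on $\log_2N+1$ qubits and consists of $d$ oracle calls and single-qubit gates.*

For $0<\varepsilon<1$, taking $d=\lceil1/\varepsilon\rceil$ and $\lambda\le\varepsilon/(12d)$ gives the bounds in the abstract. For a given small $\lambda$, taking $d\approx\lambda^{-1/2}$ gives a speedup with exponent $2-O(\sqrt\lambda)$. The theorem also holds if the faulty qubits are corrupted adversarially (Remark D.2).

The function describes a contest among $k\approx\sqrt N$ candidates. Each candidate owns a column of $k$ bits and a *lock*. A winner has an all-zero column and holds pointers to a $1$ in every other column. Reading these pointers requires a key that opens the winner's lock.

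Classically, it takes nearly $k$ queries either to search a column or to find a key, so nearly $k^2$ queries are needed overall. A short quantum circuit, in contrast, outputs a key in a single run. Under noise almost all runs fail, and we obtain only a list of guesses for each candidate. This is enough, because a wrong guess can never produce a $1$ in the winner's column. A classical knockout tournament therefore isolates the winner, and only one lock has to be read in full.

The next theorem shows that the exponent $2$ cannot be exceeded with one-sided error.

**Theorem 2 (Limits for total functions).** *Let $0<\lambda\le1$. Suppose a $\mathsf{NISQ}_\lambda$ algorithm computes a total Boolean function $F$ with $Q\ge1$ queries, using circuits on at most $W$ qubits. Put $\Lambda=\lambda^{-1}\log(2QW)$.*

1. *If the algorithm has one-sided error, then $D(F)=O(\Lambda Q^2)$.*
2. *If it has two-sided error at most $1/3$, then $D(F)=O(\Lambda^3Q^3)$.*

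Theorem 2 combines known tools with one observation. A noisy circuit can output any string, so an algorithm with one-sided error must find a certificate using its classical queries alone.

### 2.3 High noise and no noise

Theorem 1 gives a speedup only when $\lambda$ is small. If the oracle may return $O(\log N)$ bits, a polynomial speedup remains even when the noise after each layer destroys all entanglement.

**Theorem 3 (Every noise rate).** *For every $\lambda<1$ there are a constant $\gamma=\Omega((1-\lambda)^8)$ and an explicit family of total functions $F$ with the following properties. The oracles have $m=O_\lambda(n)$ output bits, and $R(F)=\Omega(\sqrt N)$. A $\mathsf{NISQ}_\lambda$ algorithm computes $F$ with one-sided error using $O(R(F)^{1-\gamma})$ queries. Each circuit consists of one oracle call and single-qubit gates.*

At high noise the algorithm cannot choose which lock it queries. We therefore let it query a random lock, and require the winner's lock to announce its owner. Other locks may lie about their owners, but each lie costs only one extra comparison in the tournament.

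The construction also improves the known noiseless bound. Let $Q(F;q)$ denote bounded-error query complexity for noiseless algorithms that measure all qubits after at most $q$ queries at a time. Sun and Zheng [3] found a total function with $Q(F;1)=\widetilde O(R(F)^{4/5})$.

**Theorem 4 (Bounded coherence).** *For every integer $q\ge1$ there is an explicit family of total Boolean functions on $N$ bits with $Q(F;q)=\widetilde O(\sqrt N)$ and $R(F)=\widetilde\Omega(N^{1-1/(4q+2)})$. For $q=1$ this gives $Q(F;1)=\widetilde O(R(F)^{3/5})$.*

## 3 Related Work

**Lower bounds under noise or limited coherence.** Search loses its speedup with a faulty oracle [5, 23], with bounded coherence [3], and in $\mathsf{NISQ}$ [1]. Hamoudi, Liu and Sinha [6] treat collision finding. Ambainis, Gilyén and Kokainis [4] prove tight bounds for two-level AND–OR trees. Agarwal, Rao and Song [7] prove lower bounds in terms of fractional block sensitivity in several models. The block sensitivity bound behind Theorem 2 is a direct consequence of this line of work.

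**Speedups under noise or limited coherence.** The closest earlier result is the separation of Sun and Zheng [3], which is also the one quoted in [4]. It concerns noiseless circuits. The noisy speedups in [1, 8] are for promise problems, as is the speedup for Simon's problem obtained by oracle distillation [9]. We know of no earlier polynomial speedup for a total function in the $\mathsf{NISQ}$ model.

**Separations for total functions.** Hiding the address of a certificate behind a promise problem is the cheat sheet method of Aaronson, Ben-David and Kothari [10]. A distinguished column that points into all other columns comes from pointer functions [11, 12]. Ben-David and Kothari [13] use the sequence of listing candidates, running a tournament and checking the survivor.

Recent work gives a nearly quartic gap between randomized and quantum query complexity [14], and nearly quadratic gaps for exact quantum algorithms [15, 16]. In particular, Ye [15] also turns an address recovery problem into a total function. These results are stated for noiseless algorithms, although consequences for bounded coherence may be implicit in them.

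We do not claim these general methods as new. Our contribution is a construction that works from lists of mostly wrong keys, occupies only $\widetilde O(k^2)$ bits, and has locks that noisy circuits can open.

**Ingredients of the locks.** Theorems 1 and 4 use the Forrelation problem of Aaronson and Ambainis [17] and the lower bound of Bansal and Sinha [18]. Theorem 3 uses the hidden linear structure problem of de Beaudrap, Cleve and Watrous [19]. Two further ideas appear in [1]: encoding an oracle's input to protect it from noise, and exploiting the inverse-polynomial probability that logarithmically many qubits suffer no fault.

## 4 Outlook

The absence of a $\mathsf{NISQ}$ speedup for search is a property of that problem, and is not shared by all total functions. With one-sided error, the best speedup exponent tends to $2$ as the noise rate tends to $0$.

Several questions remain. For two-sided error, our results place the limiting exponent only between $2$ and $3$. We do not know whether the exponent is strictly below $2$ at each fixed $\lambda>0$. Nor do we know whether Theorem 3 holds for oracles with a single output bit, or whether total functions admit a zero-error $\mathsf{NISQ}$ speedup. Finally, our functions were designed for the separation, and it would be interesting to find a natural problem with the same behavior.

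## References

[1] S. Chen, J. Cotler, H.-Y. Huang, J. Li. The complexity of NISQ. arXiv:2210.07234.

[2] L. Grover. A fast quantum mechanical algorithm for database search. STOC 1996.

[3] X. Sun, Y. Zheng. Hybrid decision trees: longer quantum time is strictly more powerful. arXiv:1911.13091.

[4] A. Ambainis, A. Gilyén, M. Kokainis. Tight bounds for hybrid quantum-classical query algorithms. arXiv:2610.06803.

[5] A. Rosmanis. Quantum search with noisy oracle. arXiv:2309.14944.

[6] Y. Hamoudi, Q. Liu, M. Sinha. The NISQ complexity of collision finding. EUROCRYPT 2024.

[7] M. Agarwal, S. Rao, F. Song. Noisy quantum query complexity via fractional block sensitivity. arXiv:2610.00506.

[8] N.-H. Chia, M.-H. Hsieh, S.-H. Hung, E.-J. Kuo. Oracle separation between noisy quantum polynomial time and the polynomial hierarchy. arXiv:2405.07137.

[9] R. Shen, S. Choi. Oracle distillation. arXiv:2609.31596.

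[10] S. Aaronson, S. Ben-David, R. Kothari. Separations in query complexity using cheat sheets. STOC 2016.

[11] M. Göös, T. Pitassi, T. Watson. Deterministic communication vs. partition number. FOCS 2015.

[12] A. Ambainis, K. Balodis, A. Belovs, T. Lee, M. Santha, J. Smotrovs. Separations in query complexity based on pointer functions. J. ACM, 2017.

[13] S. Ben-David, R. Kothari. Randomized query complexity can beat certificate complexity. arXiv:2609.15063.

[14] OpenAI. A nearly quartic separation between randomized and quantum query complexity. Preprint, github.com/openai/math, 2026.

[15] Z. Ye. Separations between randomized and exact quantum query complexity for Boolean functions. arXiv:2611.21189.

[16] G. Chiruvella, C. Kayal, R. Mittal, M. Paraashar, N. Saurabh. Exact quantum algorithms for composed Boolean functions. arXiv:2611.16412.

[17] S. Aaronson, A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. SIAM J. Comput., 2018.

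[18] N. Bansal, M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. STOC 2021; arXiv:2008.07003.

[19] J. N. de Beaudrap, R. Cleve, J. Watrous. Sharp quantum versus classical query complexity separations. Algorithmica, 2002.

[20] D. Aharonov, M. Ben-Or, R. Impagliazzo, N. Nisan. Limitations of noisy reversible computation. arXiv:quant-ph/9611028.

[21] R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. J. ACM, 2001.

[22] N. Nisan. CREW PRAMs and decision trees. SIAM J. Comput., 1991.

[23] O. Regev, L. Schiff. Impossibility of a quantum speed-up with a faulty oracle. ICALP 2008.

## Appendix A. The NISQ Query Model

We use the model of [1]. The oracle $O$ acts by $U_O|x\rangle|y\rangle=|x\rangle|y\oplus O(x)\rangle$. The channel $D_\lambda$ leaves a qubit unchanged with probability $1-\lambda$, and otherwise replaces it by the maximally mixed state. We call the second event a *fault*.

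**Definition A.1 (Noisy circuit).** A $\lambda$-noisy circuit starts from the all-zero state and applies a sequence of layers. Each layer is either one call to $U_O$ or a tensor product of gates on at most two qubits each. The channel $D_\lambda$ acts on every qubit after initialization and after each layer. At the end, all qubits are measured in the computational basis.

**Definition A.2 (Query complexity).** A $\mathsf{NISQ}_\lambda$ algorithm is a randomized classical algorithm that adaptively evaluates $O$ and runs $\lambda$-noisy circuits. It makes $Q$ queries if, for every sequence of answers and outcomes, the classical evaluations and the calls to $U_O$ number at most $Q$ in total.

## Appendix B. Preliminaries

Throughout, $k=2^\ell$ is sufficiently large, $I=\mathbb F_2^\ell$, and $\chi_\kappa(x)=(-1)^{\kappa\cdot x}$. We write $\mathsf H$ for the Hadamard transform on $\ell$ qubits.

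### B.1 Forrelation

Let $z=(z_1,\dots,z_d)$ with $z_r:I\to\{\pm1\}$, and put $Z_r=\mathrm{diag}(z_r)$. Define the real amplitudes
$$\alpha_z(\kappa)=\langle\kappa|\mathsf HZ_d\mathsf H\cdots\mathsf HZ_1\mathsf H|0\rangle ,\qquad \mathrm{forr}(z)=\alpha_z(0).$$

**Fact B.1 (Bansal and Sinha [18]).** *Fix $d\ge2$ and let $\delta=2^{-5d}$.*

*(a) Deciding whether $\mathrm{forr}(z)\ge\delta$ or $|\mathrm{forr}(z)|\le\delta/2$, with success probability at least $(1+\eta)/2$, takes $\Omega_d(\eta^2(k/\ell)^{1-1/d})$ randomized queries.*

*(b) There is a distribution $\mu$ with $\Pr_{z\sim\mu}[\mathrm{forr}(z)\ge\delta]\ge\delta$ and the following property. For some constant $C=C(d)$, the largest advantage of a decision tree of depth $k^{1-1/d}/\ell^C$ in distinguishing $\mu$ from the uniform distribution tends to $0$ as $k\to\infty$.*

Part (a) is their Theorem 1.3. Part (b) is the distributional statement from which they derive it (Section 3 of [18], including Theorem 3.2 and Corollary 3.5).

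### B.2 Tools for the lower bound

**Fact B.2 ([20]; also proved in [1]).** *Suppose $W$ qubits undergo $T$ rounds, each consisting of an arbitrary unitary followed by $D_\lambda^{\otimes W}$. Then their final entropy is at least $W-(1-\lambda)^TW$.*

By Pinsker's inequality, the measured output is then within total variation distance $\sqrt{e^{-\lambda T}W}$ of uniform.

**Fact B.3 ([3]; Theorem 2 of [4]).** *A noiseless hybrid algorithm whose circuits make at most $q$ queries each needs $\Omega(s/q)$ queries to distinguish $0^s$ from the strings of Hamming weight one, with error at most $1/3$.*

The *block sensitivity* $\mathrm{bs}(F)$ is the maximum, over inputs $x$, of the number of disjoint sets of bits such that flipping any one set changes $F(x)$. The *$1$-certificate complexity* $C_1(F)$ is the least $c$ such that every $1$-input has $c$ bits whose values force $F=1$.

**Fact B.4 ([21, 22]).** *Every total Boolean function satisfies $D(F)\le C_1(F)\,\mathrm{bs}(F)$ and $D(F)\le\mathrm{bs}(F)^3$.*

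## Appendix C. From Locks to Total Functions

This section gives the construction shared by Theorems 1, 3 and 4. We first define the function. We then show that lists of keys suffice to evaluate it, and that it is hard for classical algorithms.

### C.1 The construction

**Definition C.1 (Lock).** A *lock* of length $M$, with alphabet $\Sigma$ and key set $K$, is a relation "$\kappa$ opens $z$" between $K$ and $\Sigma^M$. Its *multiplicity* is the largest number of keys that open a single string.

The lock is *$u$-secure* if there is a distribution on pairs $(z,\kappa)$, with $\kappa$ opening $z$, that has the following property. Every decision tree that reads at most $u$ symbols of $z$ and outputs at most $u$ keys includes $\kappa$ in its output with probability at most $1/20$.

Fix an integer $t\ge2$ and a lock for each *candidate* $i\in I$. The locks share the same $M$, $\Sigma$ and $K$, and have multiplicity at most $\omega$. The input contains one *record* for each candidate, consisting of:

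- a lock string $z_i\in\Sigma^M$;
- a column $c_i:I\to\{0,1\}$;
- a directory $h_i:K\to I^t$;
- tables $T_{i,1},\dots,T_{i,t}:I\to I$.

In this section, one query reads one entry of one of these arrays. The *pointer from $i$ to $j$ under the key $\kappa$* is
$$p_i(\kappa,j)=\bigoplus_{r=1}^tT_{i,r}\big(j\oplus h_i(\kappa)_r\big)\in I .$$
All keys use the same tables, read at different offsets. This is what keeps the records short.

**Definition C.2 (The function $F$).** Candidate $i$ *wins with key $\kappa$* if

1. $\kappa$ opens $z_i$;
2. $c_i$ is identically zero;
3. $c_j(p_i(\kappa,j))=1$ for every $j\ne i$.

We set $F=1$ if some candidate wins with some key, and $F=0$ otherwise.

The function $F$ is total. By conditions 2 and 3, at most one candidate wins.

### C.2 A tournament on lists of keys

**Lemma C.3.** *There is a deterministic algorithm that, given lists $L_i\subseteq K$ for $i\in I$, makes at most*
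$$(t+2)\sum_i|L_i|+M+k+\omega(t+2)k$$
*queries. It accepts only if $F=1$. It accepts whenever some candidate $i$ wins with a key in $L_i$.*

*Proof.* Start with an arbitrary candidate as the incumbent, and let every other candidate challenge once. When $i$ challenges the incumbent $j$, read $c_j(p_i(\kappa,j))$ for every $\kappa\in L_i$. This costs $t+2$ queries per key. If one of these bits is $1$, then $i$ becomes the incumbent. Otherwise $j$ stays.

At the end, read the lock string and the column of the last incumbent. For each of the at most $\omega$ keys that open its lock string, test condition 3. Accept if and only if this candidate wins. The query bound and the first claim follow.

Now suppose that $i$ wins with a key in $L_i$. If $i$ is not the first incumbent, condition 3 makes its challenge succeed. By condition 2, no challenge against $i$ succeeds. Hence $i$ is the last incumbent, and the algorithm accepts. ∎

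### C.3 The classical lower bound

**Lemma C.4.** *Suppose every lock is $u$-secure, where $u\le k/20$ is a positive integer and $k(u/k)^t\le1/20$. Then $R(F)\ge ku/20$.*

*Proof.* Define a distribution $\mathcal N$ on inputs as follows. Independently for each $j$:

- draw $(z_j,\kappa_j)$ from the distribution that witnesses security;
- draw a uniform $v_j\in I$, and let $c_j$ have its only $1$ at $v_j$;
- draw the directory and the tables uniformly.

No column is zero, so $F=0$ on the support of $\mathcal N$.

For each $i$, define $\mathcal Y_i$ in the same way, with two changes. The column $c_i$ is set to zero. The tables of $i$ are drawn uniformly subject to
$$p_i(\kappa_i,j)=v_j\qquad\text{for all }j\ne i. \tag{1}$$
Write $s=h_i(\kappa_i)$, and call the $t$ entries $T_{i,r}(j\oplus s_r)$, for $r=1,\dots,t$, the *group* of $j$. The groups are disjoint, and each equation in (1) fixes the sum of one group. So (1) can be satisfied, and $F=1$ on the support of $\mathcal Y_i$. Moreover, any set of table entries that contains no complete group is uniformly distributed under $\mathcal Y_i$.

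Fix a deterministic decision tree of depth at most $ku/20$, and fix $i$. Let $\xi$ consist of all the random choices other than the tables of $i$, including all $\kappa_j$ and $v_j$. It has the same law under $\mathcal N$ and $\mathcal Y_i$.

Given $\xi$, call a leaf *bad* if its path reads $c_i(v_i)$ or reads a complete group. Every other leaf has the same conditional probability under the two distributions. The two acceptance probabilities therefore differ by at most $\Pr_{\mathcal N}[\text{the leaf reached is bad}]$.

Call the first $u$ queries to record $i$ *early*. A bad leaf is reached only if one of the following four events occurs. We bound their probabilities under $\mathcal N$.

1. *Record $i$ receives more than $u$ queries.* On any path, this holds for at most $k/20$ records. Its probability, averaged over $i$, is at most $1/20$.

2. *An early query reads $c_i(v_i)$.* Fix everything except $v_i$. Until this entry is read, the execution is the same as if $c_i$ were zero. The probability is therefore at most $u/k\le1/20$.

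3. *An early query reads $h_i(\kappa_i)$.* Fix everything except $(z_i,\kappa_i)$. The execution through the early queries is then a decision tree of depth at most $u$ on $z_i$. Regard the positions of $h_i$ that it reads as its output. By security, the probability is at most $1/20$.

4. *The early queries contain a complete group but not $h_i(\kappa_i)$.* Fix everything except $s=h_i(\kappa_i)$, which is uniform on $I^t$. Run the tree until it halts, has made all its early queries, or is about to read $h_i(\kappa_i)$. Let $S_r$ be the set of positions of $T_{i,r}$ read by then. These sets do not depend on $s$, and each has size at most $u$. The event requires some $j$ with $j\oplus s_r\in S_r$ for all $r$. By a union bound over $j$, its probability is at most $k(u/k)^t\le1/20$.

Thus the tree distinguishes $\mathcal N$ from the uniform mixture of the $\mathcal Y_i$ with advantage at most $1/5$. By averaging, the same holds for randomized trees. Computing $F$ with error at most $1/3$ would require advantage at least $1/3$. ∎

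## Appendix D. The Nearly Quadratic Speedup

In this section we prove Theorem 1. The lock is chosen so that one fault-free run can output an entire key.

### D.1 The Forrelation lock

Fix $d\ge2$ and $\delta=2^{-5d}$. A lock string is a tuple $z=(z_1,\dots,z_d)$ as in Appendix B.1, so $M=dk$. The key set is $K=I$, and
$$\kappa\text{ opens }z\iff\alpha_z(\kappa)\ge\delta .$$
Since $\sum_\kappa\alpha_z(\kappa)^2=1$, the multiplicity is at most $\delta^{-2}$.

**Lemma D.1.** *For large $k$, this lock is $u$-secure with $u=\lfloor k^{1-1/d}/\ell^C\rfloor$.*

*Proof.* Write $z^\kappa=(z_1,\dots,z_{d-1},z_d\chi_\kappa)$. Since $\langle\kappa|\mathsf H=\langle0|\mathsf H\,\mathrm{diag}(\chi_\kappa)$, we have $\alpha_{z^\kappa}(\kappa)=\mathrm{forr}(z)$.

Draw $\kappa$ uniformly, and independently draw $z$ from $\mu$ conditioned on $\mathrm{forr}(z)\ge\delta$. Then $\kappa$ opens $z^\kappa$. We claim that the law of $(z^\kappa,\kappa)$ witnesses security.

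Let $B$ be a tree of depth at most $u$ that outputs at most $u$ keys. If $z$ is uniform, then $z^\kappa$ is independent of $\kappa$, so $\Pr[\kappa\in B(z^\kappa)]\le u/k$. For each fixed $\kappa$, the event $\kappa\in B(z^\kappa)$ is decided by a tree of depth at most $u$ on $z$. By Fact B.1(b), its probability for $z\sim\mu$ and uniform $\kappa$ is at most $u/k+o(1)$.

Conditioning on $\mathrm{forr}(z)\ge\delta$ multiplies this by at most the constant $1/\delta$. The result is below $1/20$ for large $k$. ∎

### D.2 Proof of Theorem 1

Apply Definition C.2 with the Forrelation lock and $t=2d$.

**Layout.** Store each record in rows of $k$ bits. We use $d$ rows for $z_1,\dots,z_d$, one row for the column, $t\ell$ rows for the directory and $t\ell$ rows for the tables. The sign $(-1)^b$ is stored as the bit $b$.

An address is a triple (candidate, row, position), of length
$$n=2\ell+\lceil\log_2(d+1+2t\ell)\rceil .$$
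Unused rows are ignored. This makes $F$ a total Boolean function on $N=2^n=\Theta(k^2\ell)$ bits.

**Classical complexity.** For $u$ as in Lemma D.1 and large $k$, we have $u\le k/20$ and $k(u/k)^{2d}\le1/k$. A query to one bit can be simulated by a query to one entry. Lemma C.4 therefore gives
$$R(F)\ge ku/20=\widetilde\Omega(k^{2-1/d})=\widetilde\Omega(N^{1-1/(2d)}).$$

**The circuit.** For candidate $i$, use $n$ address qubits and one answer qubit. The first layer writes $i$ and the number of the first lock row. It also applies $\mathsf H$ to the position register and prepares the answer qubit in $|-\rangle$.

Then repeat two layers $d$ times. The first is an oracle call. The second applies $\mathsf H$ to the position register and, except in the last repetition, moves to the next lock row using $X$ gates.

In the absence of faults, the position register yields $\kappa$ with probability $\alpha_{z_i}(\kappa)^2$. The circuit has $2d+2$ layers of noise. Since $1-\lambda\ge4^{-\lambda}$ for $0\le\lambda\le1/2$, the probability of no fault is
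$$(1-\lambda)^{(2d+2)(n+1)}\ge(2N)^{-(4d+4)\lambda}\ge(2N)^{-6d\lambda}.$$
So each key that opens $z_i$ is output with probability at least $\delta^2(2N)^{-6d\lambda}$, whatever the rest of the oracle contains.

**The algorithm.** For every $i$, run the circuit $S=\lceil2\delta^{-2}(2N)^{6d\lambda}\rceil$ times, and let $L_i$ be the set of outputs. Then apply Lemma C.3, using classical queries.

If $F=0$, the algorithm never accepts. If $i$ wins with key $\kappa$, then $\kappa\in L_i$ with probability at least $1-e^{-2}>2/3$, and in that case the algorithm accepts.

The circuits make $dkS$ queries. Every entry has $O(\ell)$ bits, so the tournament makes $O(kS\ell)$ queries. The total is $\widetilde O(N^{1/2+6d\lambda})$. ∎

**Remark D.2.** The proof uses nothing about faulty runs. It applies unchanged if each qubit is faulty independently with probability $\lambda$ in each layer and an adversary chooses what a fault does. The circuits are also nonadaptive. Finally, all amplitudes $\alpha_z(\kappa)$ can be computed with $d+1$ fast Walsh–Hadamard transforms, so the running time on a random-access machine obeys the same bound as the number of queries.

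## Appendix E. Limits for Total Functions

In this section we prove Theorem 2. We bound block sensitivity and certificate complexity separately. The notation is that of the theorem.

**Lemma E.1.** *If the algorithm has error at most $1/3$, then $\mathrm{bs}(F)=O(\Lambda Q)$.*

*Proof.* Let $\tau=\lceil\lambda^{-1}\ln(144Q^2W)\rceil=O(\Lambda)$. By Fact B.2, the output of a circuit with more than $\tau$ oracle calls is within $1/(12Q)$ of uniform. Replace each such output by a uniformly random string. An execution contains at most $Q$ such circuits, so a step-by-step coupling shows that the error rises to at most $5/12$.

The remaining circuits make at most $\tau$ queries each. A noiseless hybrid algorithm can simulate them by inserting random Pauli gates.

Take an input $x$ with disjoint sensitive blocks $B_1,\dots,B_s$, where $s=\mathrm{bs}(F)$. For $w\in\{0,1\}^s$, let $x(w)$ be $x$ with $B_j$ flipped whenever $w_j=1$. A quantum query to $x(w)$ can be implemented with two queries to $w$. Moreover, $F(x(w))\ne F(x(0^s))$ whenever $w$ has weight one.

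After a constant number of repetitions, we obtain an algorithm as in Fact B.3 with $q=2\tau$ and $O(Q)$ queries. Hence $s=O(\tau Q)$. ∎

**Lemma E.2.** *If the algorithm has one-sided error, then $C_1(F)\le Q$.*

*Proof.* With positive probability, the last layer of noise replaces every qubit by the maximally mixed state. So every output string of every circuit has positive probability, for every oracle.

Let $F(x)=1$, and fix an accepting execution on $x$ that has positive probability. Let $y$ agree with $x$ at the at most $Q$ positions queried classically in this execution. The same coin tosses, answers and circuit outputs have positive probability on $y$. Thus $y$ is accepted with positive probability, which forces $F(y)=1$. ∎

*Proof of Theorem 2.* By Fact B.4 and the two lemmas, one-sided error gives $D(F)\le C_1(F)\,\mathrm{bs}(F)=O(\Lambda Q^2)$. Two-sided error gives $D(F)\le\mathrm{bs}(F)^3=O(\Lambda^3Q^3)$. ∎

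## Appendix F. A Speedup at Every Noise Rate

In this section we prove Theorem 3. We use a lock whose key is determined by one Fourier sample. Repetition codes protect both that sample and the identity of the lock's owner.

### F.1 A lock that names its owner

Fix $\lambda<1$, and put $\theta=(1-\lambda)^4$. Suppose a bit is copied $\rho$ times and each copy is flipped independently with probability $(1-\theta)/2$. By Hoeffding's inequality, the majority is wrong with probability at most $e^{-\rho\theta^2/2}$.

Let $\rho$ be the least odd integer with $\rho\ge7/\theta^2$, so that this probability is at most $1/32$. Let $\rho'\ge\rho$ be the least odd integer with $e^{-\rho'\theta^2/2}\le1/(32\rho)$.

Let $\mathbb F$ be the field with $J=2^a$ elements, identified with $\mathbb F_2^a$. Set $\ell=2a\rho$, so that $k=J^{2\rho}$. For $w\in I$, split $w$ into $2a$ blocks of $\rho$ bits, and let
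$$x(w)=(x_1(w),x_2(w))\in\mathbb F^2$$
be the list of their parities. Let $\mathrm{tag}(i)$ be the string $i$ with each bit repeated $\rho'$ times, and put $m=1+\rho'\ell$.

A lock string is a map $z:I\to\{0,1\}^m$, and the key set is $K=\mathbb F$. For candidate $i$, the key $\kappa$ opens $z$ if there is a function $g:\mathbb F\to\{0,1\}$ with $|\mathbb E_v(-1)^{g(v)}|\le1/2$ such that
$$z(w)=\big(g(x_1(w)+\kappa x_2(w)),\ \mathrm{tag}(i)\big)\qquad\text{for all }w\in I. \tag{2}$$

The function $f(x)=(-1)^{g(x_1+\kappa x_2)}$ is invariant under translation by
$$V_\kappa=\{(\kappa v,v):v\in\mathbb F\}.$$
For $\kappa\ne\kappa'$ we have $V_\kappa+V_{\kappa'}=\mathbb F^2$. This has two consequences.

- The multiplicity is one, since a function invariant under both subspaces is constant.
- Every nonzero $y\in\mathbb F_2^{2a}$ lies in at most one of the binary orthogonal complements $V_\kappa^\perp$.

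The Fourier distribution $\hat f(y)^2$ is supported on $V_\kappa^\perp$ and gives mass at most $1/4$ to $y=0$. So one sample from it determines $\kappa$ with probability at least $3/4$.

**Lemma F.1.** *For large $J$, this lock is $u$-secure with $u=\lfloor\sqrt J/10\rfloor$.*

*Proof.* First draw $\kappa$ and $g$ uniformly, and define $z$ by (2). Compare this with an ideal experiment, in which the first bit of $z(w)$ is a uniformly random function of $x(w)$, independent of $\kappa$.

Given $\kappa$, a leaf of a decision tree has the same probability in both experiments, unless its path contains two distinct points $x(w),x(w')$ whose difference lies in $V_\kappa$. In the ideal experiment, the leaf is independent of $\kappa$. Each pair of distinct points has its difference in $V_\kappa$ for at most one $\kappa$. The tree therefore outputs the key with probability at most
$$\frac{\binom u2+u}{J}\le\frac1{100}.$$

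Now condition on $|\mathbb E_v(-1)^{g(v)}|\le1/2$, so that $\kappa$ opens $z$. By Chebyshev's inequality, this event has probability at least $1-4/J\ge1/2$. The success probability at most doubles, and stays below $1/20$. ∎

### F.2 One noisy sample

Apply Definition C.2 with these locks and $t=2$. Every entry of a record fits in $m$ bits. Store each record in five rows of $k$ oracle values: the lock string in row $000$, followed by the column, the directory and the two tables. Unused bits and rows are ignored.

Addresses again have the form (candidate, row, position), now with $n=2\ell+3$. Thus $F$ is defined on every oracle $\{0,1\}^n\to\{0,1\}^m$.

**Lemma F.2.** *There is a procedure that runs one $\lambda$-noisy circuit with one oracle call and outputs at most one pair in $I\times K$. If $\kappa$ opens $z_i$, it outputs $(i,\kappa)$ with probability at least $3/(64kJ^{1/4})$.*

*Proof.* The first layer prepares:

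- a uniformly random basis state in the candidate register;
- $|000\rangle$ in the row register;
- $|+\rangle^{\otimes\ell}$ in the position register;
- $|-\rangle$ in the first answer qubit;
- zeros in the remaining answer qubits, which we call the tag register.

The second layer calls the oracle. The third applies $\mathsf H$ to the position register.

Depolarizing noise commutes with single-qubit gates. The two noise layers before the oracle therefore replace each prepared qubit by the orthogonal state, independently, with probability $p=(1-(1-\lambda)^2)/2<1/2$. The two noise layers after the oracle flip each measured bit independently with probability $p$.

Consider the event that, at the oracle call, the candidate register holds $i$, the row register holds $000$, and the first answer qubit is $|-\rangle$. Its probability is at least
$$\frac1k\cdot\frac18\cdot\frac12=\frac1{16k}.$$
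It is independent of the noise on the position and tag registers. Condition on this event.

By (2), the oracle adds the constant $\mathrm{tag}(i)$ to the tag register and applies the phase $f(x(w))$ to the position register. The earlier errors on the position register are $Z$ operators. They commute with the oracle and become bit flips after $\mathsf H$.

Let $\mathrm{rep}(y)$ be $y$ with each bit repeated $\rho$ times. Since $y\cdot x(w)=\mathrm{rep}(y)\cdot w$, we have
$$f(x(w))=\sum_y\hat f(y)\,\chi_{\mathrm{rep}(y)}(w).$$
The position and tag registers therefore yield noisy copies of $\mathrm{rep}(y)$ and $\mathrm{tag}(i)$, where $y\sim\hat f^2$. Each bit is flipped with probability $2p(1-p)=(1-\theta)/2$, independently of $y$ and of the other bits.

Decode both strings by majority vote. Using $1-v\ge4^{-v}$ for $0\le v\le1/2$, all votes are correct with probability at least
$$\Big(1-\frac1{32}\Big)^{2a}\Big(1-\frac1{32\rho}\Big)^{2a\rho}\ge2^{-a/8}\cdot2^{-a/8}=J^{-1/4}.$$
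If the decoded $y$ is nonzero and lies in some $V_{\kappa'}^\perp$, output the decoded candidate together with $\kappa'$. Since $\Pr[y\ne0]\ge3/4$, the output is $(i,\kappa)$ with probability at least $\frac1{16k}\cdot\frac34\cdot J^{-1/4}$. ∎

### F.3 Proof of Theorem 3

Run the procedure of Lemma F.2 independently $\lceil50kJ^{1/4}\rceil$ times. Whenever it outputs $(i,\kappa)$, add $\kappa$ to $L_i$. Then apply Lemma C.3.

The total length of the lists is at most the number of runs. So the algorithm makes $O(kJ^{1/4})=O(J^{2\rho+1/4})$ queries on every oracle. It never accepts when $F=0$. When $F=1$, the winning pair is listed with probability at least $1-e^{-150/64}>2/3$.

For $u$ as in Lemma F.1, we have $u\le k/20$ and $k(u/k)^2\le1/100$. One oracle value reveals at most one entry, so Lemma C.4 gives
$$R(F)=\Omega(k\sqrt J)=\Omega(J^{2\rho+1/2}).$$
Since $N=8k^2$, this is $\Omega(\sqrt N)$. The algorithm makes $O(R(F)^{1-\gamma})$ queries, where
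$$\gamma=1-\frac{2\rho+1/4}{2\rho+1/2}=\frac1{8\rho+2}=\Omega\big((1-\lambda)^8\big).\qquad∎$$

## Appendix G. Noiseless Circuits with Bounded Coherence

In this section we prove Theorem 4. Without noise, the key can be recovered one bit at a time, which permits a harder lock for the same number of coherent queries.

Put $d=2q+1$ and $\delta=2^{-5d}$. A lock string consists of $\ell$ instances of the promise problem in Fact B.1(a). A key $\kappa\in I$ opens it if every instance satisfies the promise and the answers are $\kappa_1,\dots,\kappa_\ell$. The multiplicity is one.

**Lemma G.1.** *For large $k$, this lock is $u$-secure for some $u=\Theta((k/\ell)^{1-1/d}\ell^{-2})$.*

*Proof.* Let $\eta=1/(100\ell)$, and take $u$ just below the bound in Fact B.1(a). By the minimax theorem, there is a distribution on promised inputs on which every tree of depth $u$ succeeds with probability below $(1+\eta)/2$. Write it as $(1-\beta)\mu_0+\beta\mu_1$, where $\mu_b$ is supported on inputs with answer $b$.

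The two constant trees show that $|\beta-1/2|<\eta/2$. A tree that accepts $\mu_b$ with probability $a_b$ succeeds with probability
$$\beta a_1+(1-\beta)(1-a_0)\ge\frac12+\frac{a_1-a_0}2-\frac\eta2 .$$
Applying this to the tree and to its complement gives $|a_1-a_0|\le2\eta$.

Draw $\kappa$ uniformly, and draw the instances independently from $\mu_{\kappa_1},\dots,\mu_{\kappa_\ell}$. Replace the instances one at a time by samples from $\mu_0$. Each replacement changes the probability that a given tree lists $\kappa$ by at most $2\eta$. At the end, the lock string is independent of $\kappa$. The original probability is therefore at most $2\eta\ell+u/k\le1/20$. ∎

The next lemma modifies the circuit of [17] so that the middle function is read classically.

**Lemma G.2.** *One circuit with $q$ queries, followed by one classical query, produces a random sign with expectation $\mathrm{forr}(z_1,\dots,z_{2q+1})$.*

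*Proof.* Define the real unit vectors
$$\phi=\mathsf HZ_q\cdots\mathsf HZ_1\mathsf H|0\rangle,\qquad\psi=\mathsf HZ_{q+2}\cdots\mathsf HZ_{2q+1}\mathsf H|0\rangle .$$
Prepare $(|0\rangle\phi+|1\rangle\psi)/\sqrt2$ with $q$ queries, letting the first qubit select which function is queried. Measure that qubit in the $X$ basis and the rest in the computational basis.

The outcome $(\sigma,y)\in\{\pm1\}\times I$ has probability $(\phi(y)+\sigma\psi(y))^2/4$. Query $z_{q+1}(y)$ and output $\sigma z_{q+1}(y)$. Its expectation is
$$\sum_y\phi(y)\,z_{q+1}(y)\,\psi(y)=\mathrm{forr}(z).\qquad∎$$

*Proof of Theorem 4.* Apply Definition C.2 with this lock and $t=2d$. Use the layout of Appendix D.2, now with $d\ell$ rows for the lock string, so that again $N=\Theta(k^2\ell)$. For large $k$ we have $u\le k/20$ and $k(u/k)^{2d}\le1/k$. Lemmas G.1 and C.4 give
$$R(F)=\widetilde\Omega(k^{2-1/d})=\widetilde\Omega(N^{1-1/(4q+2)}).$$

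For every candidate and each of its $\ell$ instances, average $O(\delta^{-2}\log\ell)$ samples from Lemma G.2 and compare the result with $3\delta/4$. This yields one proposed key per candidate. If there is a winner, Hoeffding's inequality and a union bound over its $\ell$ instances show that its proposed key is correct with probability at least $2/3$.

Lemma C.3 then computes $F$ with $\widetilde O(k)=\widetilde O(\sqrt N)$ queries in total. For $q=1$ we have $R(F)=\widetilde\Omega(N^{5/6})$, and hence $Q(F;1)=\widetilde O(R(F)^{3/5})$. ∎
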